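# On hybrid methods for Monte Carlo least-squares problems: a sharp threshold for the forget rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Monte Carlo least-squares problem, one minimizes $\frac12\|Q(x)\|^2$ from unbiased samples of $Q$ and its Jacobian. The hybrid method of Pfeiffer and Sato draws one sample per iteration and pairs it with a weighted average of the earlier ones. Its convergence was left open. We study smooth, strongly convex problems with an interior minimizer on a compact convex set, under noise with bounded moments, step sizes $t^{-\alpha}$ and regular forget rates of order $t^{-\beta}$.

If $\beta<\alpha$, the averaged and the Hessian-preconditioned methods converge, and we find their exact asymptotic covariance. It equals that of increasing precision whenever the forget rates vanish. If $\beta\ge\alpha$, the averaged method attains this covariance on the event that its iterates converge to the minimizer, but they need not converge. In dimension at least two, with a constant preconditioner and a first step that misses the minimizer, there is a longer residual vector with *exactly the same objective* for which the noiseless iterates eventually stay in any prescribed ball. In high enough dimension, they can be made to follow, to any accuracy, any flow without fixed points on a closed manifold. The averaged stochastic Gauss-Newton method, with its published schedule, can also be trapped, with positive probability under Gaussian noise.

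## 1. Introduction

We consider the problem
$$\text{minimize } f(x)=\tfrac12\|Q(x)\|^2,\qquad Q:\mathbb R^n\to\mathbb R^m,$$
when the only available information is a Monte Carlo oracle. A call at $x$ returns unbiased, possibly correlated estimators $(\hat Q,\hat J)$ of $Q(x)$ and $J(x)=\partial_xQ(x)$. Pfeiffer and Sato [1] named this *Monte Carlo least squares* (MCLS). It arises whenever a simulated model is fitted to data.

An unbiased gradient can be formed from $N\ge2$ samples at one point. After $t$ samples in total, stochastic gradient descent (SGD) with the best preconditioner has asymptotic covariance
$$\frac1t\,S^{-1}\Big(\Sigma_A^2+\frac{\Sigma_B^2}{N-1}\Big)S^{-1},\tag{1.1}$$
where $S$ is the Hessian at the minimizer and $\Sigma_A^2,\Sigma_B^2$ are recalled in Section 2.3. Letting $N$ grow, which is called *increasing precision* (IP), removes the second term [1].

The methods that performed best in [1] use a different estimator, the *hybrid*. It takes one sample per iteration and recycles old ones:
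$$g_t=\tfrac12\big(\bar J_t^T\hat Q_t+\hat J_t^T\bar Q_t\big),\qquad(\bar Q_{t+1},\bar J_{t+1})=(1-\zeta_t)(\bar Q_t,\bar J_t)+\zeta_t(\hat Q_t,\hat J_t).\tag{1.2}$$
The numbers $\zeta_t$ are the *forget rates*. This estimator is biased, and it was analyzed only for linear residuals with an exact Jacobian. Even there, the covariance of the averaged method was only obtained numerically. The advice in [1] is that any $\zeta_t\to0$ will do with averaging, preferably of order $1/t$. A convergence theory was left as future work.

We show that convergence is decided by whether the method forgets faster than it steps. For step sizes $t^{-\alpha}$ and forget rates of order $t^{-\beta}$, call the memory *short* if $\beta<\alpha$ and *long* otherwise. Under the assumptions of Section 2.2, in dimension $n\ge2$, **the hybrid converges on every problem if and only if its memory is short.**

With short memory we obtain the exact covariance (Section 3). With long memory, the averaged method matches IP locally, but the objective no longer controls the global dynamics (Section 4). Section 5 treats Gauss-Newton preconditioning, Section 6 lists the limitations, and Section 7 contains the theorems and proofs.

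### 1.1. Related work

**Compositional optimization.** Wang, Fang and Liu [2] track the inner function by a running average that forgets faster than the iterate moves. The sufficiency of short memory is in that spirit. Single-time-scale methods use different recursions [3, 4], and Zhao and Liu [5] prove a central limit theorem for another compositional method. None of these results concerns (1.2).

**Averaging.** Konda and Tsitsiklis [6] and Mokkadem and Pelletier [7] give limit theorems for two-time-scale stochastic approximation. The latter extend Ruppert-Polyak averaging [8] and are closest to our local result. They assume convergence and two distinct exponents in $(\frac12,1)$. We also cover equal time scales, forget rates that are constant or of order $1/t$, and adaptive preconditioners. For a constant, exact Jacobian, (1.2) is a form of quasi-hyperbolic momentum [9]; see [10] for recent results on averaging with momentum.

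**Dynamics with memory.** Processes driven by their own occupation measure can fail to converge [11]. Embeddings of general dynamics are known for potential wells [12] and for learning in games [13]. Our embedding is subject to a different constraint: the objective is prescribed and strongly convex.

## 2. Preliminaries

### 2.1. Remarks on notation

Write $Z_t=(\hat Q_t,\hat J_t)$ for the sample drawn at $x_t$, and put
$$z(x)=(Q(x),J(x)),\qquad z_t=z(x_t),\qquad \mathcal E_t=Z_t-z_t.$$
The information available after sample $t$ is $\mathcal F_t$. The minimizer is $x^*$, and $y_t=x_t-x^*$, $z^*=z(x^*)$, $S=\nabla^2f(x^*)$.

As in [1], the forget rates come from weights: $\zeta_t=q_t/\sum_{j\le t}q_j$. A bar always denotes the corresponding average of past terms,
$$\bar U_t=\sum_{i<t}w_{t,i}U_i,\qquad w_{t,i}=q_i\Big/\sum_{j<t}q_j,\qquad \bar U_1=0.$$
The method starts from $x_1\in X$ and iterates
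$$x_{t+1}=\Pi_t(x_t-a_tD_tg_t),\tag{2.1}$$
where $\Pi_t$ projects onto the feasible set $X$ in the norm $\|v\|_t=(v^TD_t^{-1}v)^{1/2}$. Since $g_1=0$, we have $x_2=x_1$.

### 2.2. Assumptions

**Assumption 1.** $X$ is compact and convex, and $Q$ is $C^3$. The Hessian $\nabla^2f$ is positive definite on $X$, and the minimizer $x^*$ is interior.

**Assumption 2.** Given $\mathcal F_{t-1}$, the noise $\mathcal E_t$ has mean zero and a law depending only on $x_t$. Each of its moments is bounded uniformly on $X$, and its covariance $\Gamma(x)$ is continuous at $x^*$.

**Assumption 3.** $a_t=t^{-\alpha}$ with $\frac12<\alpha\le1$. The weights $q_t$ are positive and nondecreasing. For some $\beta\in[0,1]$, $t^\beta\zeta_t$ has a finite positive limit, and $\zeta_{t+1}/\zeta_t=1+O(1/t)$.

**Assumption 4.** One of the following holds.

- *Averaged method.* Here $\alpha<1$, and the output is $x_T^{\rm out}=\frac1T\sum_{t\le T}x_{t+1}$. The matrices $D_t$ are symmetric and $\mathcal F_{t-1}$-measurable, with spectra in a fixed interval $[d,1/d]\subset(0,\infty)$. Also $D_{t+1}-D_t=O(1/t)$ in every $L^p$, $p<\infty$.
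- *Hessian-preconditioned method.* Here $\alpha=1$, $D_t=S^{-1}$ and $x_T^{\rm out}=x_{T+1}$.

Put $\rho_t=a_t/\zeta_t$. Monotonicity of the weights gives
$$\zeta_t\ge\frac1t,\qquad\sum_iw_{t,i}^2\le\zeta_{t-1},\qquad\rho_{t+1}\le\rho_t+a_t,\qquad\sum_iw_{t,i}\phi_i\le\frac1{t-1}\sum_{i<t}\phi_i,\tag{2.2}$$
the last for every nonincreasing sequence $\phi$.

### 2.3. The gradient estimator as a kernel average

Define a symmetric bilinear map and a kernel by
$$b\big((Q,J),(Q',J')\big)=\tfrac12(J^TQ'+J'^TQ),$$
$$k_Q(x,x')=b(z(x),z(x'))=\tfrac12(\nabla_x+\nabla_{x'})\langle Q(x),Q(x')\rangle.\tag{2.3}$$
Kernels add when residual vectors are stacked. The hybrid estimator is $g_t=b(\bar Z_t,Z_t)$, so
$$g_t=F_t+b(\bar{\mathcal E}_t,z_t)+b(\bar Z_t,\mathcal E_t),\qquad F_t=\sum_{i<t}w_{t,i}k_Q(x_t,x_i).\tag{2.4}$$
For independent noises $\mathcal E,\mathcal E'$ at $x^*$, the matrices in (1.1) are
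$$\Sigma_A^2=\operatorname{Var}[2b(z^*,\mathcal E)],\qquad \Sigma_B^2=2\operatorname{Var}[b(\mathcal E,\mathcal E')].$$

The kernel is $C^2$ and symmetric, and $k_Q(x,x)=\nabla f(x)$. Both its partial derivatives at $(x^*,x^*)$ therefore equal $S/2$. Let $\Lambda$ be the least constant such that, on $X\times X$,
$$\big\|k_Q(x^*+y,x^*+y')-\tfrac12S(y+y')\big\|\le\Lambda(\|y\|^2+\|y'\|^2).\tag{2.5}$$
If $Q$ is affine, then $\Lambda=0$.

## 3. The hybrid approach with short memory

Let $\beta<\alpha$ and $\zeta=\lim\zeta_t$. Under Assumptions 1–4, Theorem 7.5 gives almost sure convergence and
$$T\,E\big[(x_T^{\rm out}-x^*)(x_T^{\rm out}-x^*)^T\big]\longrightarrow\Sigma^2_\zeta:=S^{-1}\Big(\Sigma_A^2+\frac{\zeta}{2(2-\zeta)}\Sigma_B^2\Big)S^{-1}.\tag{3.1}$$
With vanishing forget rates, one sample per iteration thus achieves the covariance of IP.

Comparison with (1.1) shows that a constant forget rate is worth exactly $N=4/\zeta-1$ samples per iteration. This accounts for the loss observed with constant forget rates in [1], which the simplified model used there could not detect.

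## 4. The hybrid approach with long memory

Let $\beta\ge\alpha$. Near $x^*$, the symmetry of (1.2) provides an energy function that needs no separation of time scales. The averaged method satisfies (3.1) if $Q$ is affine or $X$ is small enough (Theorem 7.5). This proves the covariance found numerically in [1, Section 7.2.1], for the projected method and with noisy Jacobians allowed. For general $X$, the same limit law holds on the event $x_t\to x^*$ (Theorem 7.6).

The global behavior is different. The objective fixes $k_Q$ only on the diagonal, whereas $F_t$ depends on off-diagonal values. Since $\langle Q(x),Q(x')\rangle$ is a positive semidefinite kernel, one might expect its diagonal to constrain the rest. But the operator in (2.3) annihilates every function of $x-x'$, and such functions can be added to restore positivity.

We use this freedom to make old samples drive the iterate along a prescribed flow. The iterate keeps moving, so its memory stays spread out and the diagonal has almost no influence.

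Theorem 7.10 carries this out for any smooth problem satisfying Assumption 1 and any constant preconditioner, unless the first step lands on $x^*$. The objective is unchanged, and near $x^*$ the residual is only padded with zeros. With an exact oracle, SGD and IP produce identical iterates on the old and new problems. The hybrid instead stays in a ball of our choice, and so do its averages in the limit. This can happen even for $f(x)=\frac12\|x\|^2$ in the plane.

## 5. The Gauss-Newton preconditioner

The averaged stochastic Gauss-Newton method (aSGN) of [1] takes $D_t=B_t^{-1}$, where
$$B_t=\frac{G_t^TG_t+R_t}{n_t^2+t-1},\qquad G_t=\sum_{i<t}\hat J_i-\frac{\bar J_t}{\zeta_{t-1}},\qquad R_t=\sum_{i<t}\hat J_i^T\hat J_i,$$
and $n_t=t-1-1/\zeta_{t-1}$. From (1.2) and Assumption 3,
$$G_2=0,\quad n_2=0,\quad G_{t+1}-G_t=(n_{t+1}-n_t)\bar J_t,\quad0\le n_{t+1}-n_t=O(1).\tag{5.1}$$

Suppose $\liminf t\zeta_t>1$, so that $n_t$ has order $t$. The numerator of $B_t$ is $O(t^2)$ with increments $O(t)$, in every $L^p$. The denominator has order $t^2$ with increments $O(t)$. Hence $B_{t+1}-B_t=O(1/t)$ in every $L^p$.

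Clipping the eigenvalues to $[d,1/d]$ and inverting is Lipschitz in the Frobenius norm. The clipped preconditioner therefore satisfies Assumption 4, and our positive results apply to it. For example, $a_t=t^{-3/4}$ and $\zeta_t=\sqrt{3/(t+2)}$ give global convergence with the covariance of IP.

The schedule used for aSGN in [1] is $a_t=t^{-3/4}$ and $\zeta_t=3/(t+2)$, which has long memory. Theorem 7.11 shows that this method can be trapped as well.

## 6. Limitations and generalizations

- The negative results are worst-case constructions. The new residual has many components and large derivatives. In Theorem 7.10 it also depends on the schedule and the starting point. We do not claim that failure is typical, and we do not quantify the positive probability in Theorem 7.11.
- Necessity of short memory is not settled for $n=1$.
- We give no covariance formula for $\alpha=\beta=1$. We do not treat the non-averaged Gauss-Newton method or the AdaGrad and Adam hybrids.
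- Covariances are compared with that of IP. No optimality among all algorithms is asserted.

## 7. Theoretical analysis

Section 7.1 proves the positive results, and Section 7.2 the negative ones. They can be read independently, and auxiliary symbols are local to each. The constants $c,C>0$ may change from line to line.

### 7.1. Convergence and asymptotic covariance

Assumptions 1–4 hold throughout this subsection. Lemma 7.1 removes the noise by perturbing the state, a standard device [14]. Lemmas 7.2 and 7.3 bound the iterates in the two regimes. Lemma 7.4 then reduces the output to a martingale.

We use a variant of the stochastic domination notation of [15]. Fix $\varepsilon>0$ and a horizon $T$, and put $L=T^\varepsilon$. Write $U_t\prec u_t$, or $U_t=O_\prec(u_t)$, if
$$\|U_t\|\le L^Cu_t\quad\text{for all }t\le T+1$$
outside an event of probability $O(T^{-j})$ for every $j$. The exponent $C$ must not depend on $T$ or $\varepsilon$. A bound *on* an event is required only there. Recursions and sums are taken over $t\le T$.

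An index is *late* if $t\ge L^C$ for a sufficiently large $C$. Terms $o(1)$ are uniform over late indices as $T\to\infty$. All sequences below are dominated by some power of $t$, so earlier indices only change the exponent of $L$. Logarithmic factors are absorbed in the same way.

We use two elementary facts.

**(M)** If $H_i$ are $\mathcal F_{i-1}$-measurable linear maps with $H_i\prec h_i$, and $c_{t,i}$ are deterministic, then
$$\sum_ic_{t,i}H_i\mathcal E_i\prec\Big(\sum_ic_{t,i}^2h_i^2\Big)^{1/2}.$$
To see this, replace $H_i$ by zero when it exceeds its bound. Then apply the Burkholder and Markov inequalities with a high moment, and a union bound. This argument also works on an event.

**(C)** Suppose $v_{t+1}\le(1-\lambda_t)v_t+B\lambda_tt^{-\gamma}$ for $t\ge s$, where $\lambda_t\le1$ and $t\lambda_t\ge\gamma'>\gamma\ge0$. Then
$$v_t\le\max\{s^\gamma v_s,\ B\gamma'/(\gamma'-\gamma)\}\,t^{-\gamma}.$$
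This form of Chung's lemma [16] follows by induction from $(1+1/t)^{-\gamma}\ge1-\gamma/t$.

The assumptions, (2.2) and (M) give
$$\mathcal E_t,\bar Z_t,g_t\prec1,\qquad x_{t+1}-x_t\prec a_t,\qquad\bar{\mathcal E}_t\prec\sqrt{\zeta_t},\qquad D_{t+1}-D_t\prec1/t.$$
By (2.2), $U_t\prec t^{-\gamma}$ implies $\bar U_t\prec t^{-\gamma}$ for $0\le\gamma\le1$. In both cases of Assumption 4, $\|v\|_{t+1}\le(1+o(a_t))\|v\|_t$ for late $t$.

**Lemma 7.1.** *There is a sequence $u_t=y_t+O_\prec(\sqrt{a_t})$ such that, for late $t$,*
$$\|u_{t+1}\|_t\le\big\|u_t-a_tD_tF_t+O_\prec(a_t^{3/2})\big\|_t.\tag{7.1}$$
*When the projection is inactive, the two vectors in (7.1) are equal.*

*Proof.* Call a sequence *removable* if it equals $c_t-c_{t+1}+O_\prec(a_t^{3/2})$ with $c_t\prec\sqrt{a_t}$. We show that $a_tD_t(g_t-F_t)$ is removable.

Let $H_t\prec1$ be $\mathcal F_{t-1}$-measurable. Define $m_1=0$ and $m_{t+1}=(1-a_t)m_t+a_tH_t\mathcal E_t$. The sum of squared coefficients in $m_t$ obeys $v_{t+1}=(1-a_t)^2v_t+a_t^2$, so it is $O(a_t)$ by (C). Thus $m_t\prec\sqrt{a_t}$ by (M), and
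$$a_tH_t\mathcal E_t=m_{t+1}-m_t+a_tm_t$$
is removable. This covers the last term of (2.4).

The other term is $p_t=b(\bar{\mathcal E}_t,z_t)\prec\sqrt{\zeta_t}$. If $\beta\ge\alpha$, then $a_tD_tp_t\prec a_t^{3/2}$. If $\beta<\alpha$, use
$$p_{t+1}=(1-\zeta_t)p_t+\zeta_tb(\mathcal E_t,z_t)+O_\prec(a_t\sqrt{\zeta_t}).$$
Multiplying by $\rho_tD_t$ gives
$$a_tD_tp_t=\rho_tD_t(p_t-p_{t+1})+a_tD_tb(\mathcal E_t,z_t)+O_\prec(a_t^{3/2}).$$
This is removable, since $\rho_tD_tp_t\prec\sqrt{a_t}$ and $(\rho_{t+1}D_{t+1}-\rho_tD_t)p_{t+1}\prec\sqrt{a_t}/t$.

With the resulting $c_t$, put $u_t=y_t-c_t$. Then $u_{t+1}$ is the projection of the vector on the right of (7.1) onto $X-x^*-c_{t+1}$. For late $t$ this convex set contains zero, so projection does not increase the norm. ∎

**Lemma 7.2.** *If $\beta<\alpha$, then $y_t\prec\sqrt{a_t}$.*

*Proof.* Put $\ell_t=\sum_iw_{t,i}\|u_t-u_i\|$. Then
$$\ell_{t+1}\le(1-\zeta_t)\ell_t+\|u_{t+1}-u_t\|,\qquad\|F_t-\nabla f(x_t)\|\le C\ell_t+O_\prec(\sqrt{a_t}).\tag{7.2}$$
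Write $\nabla f(x_t)=S_ty_t$ with $S_t=\int_0^1\nabla^2f(x^*+sy_t)\,ds$. These matrices are uniformly bounded and positive definite, so (7.1) gives
$$\|u_{t+1}\|_{t+1}\le(1-ca_t)\|u_t\|_t+Ca_t\ell_t+O_\prec(a_t^{3/2}).\tag{7.3}$$

The recursion in (7.2) also holds with $x$ in place of $u$. Since $t\zeta_t\to\infty$, (C) gives $\sum_iw_{t,i}\|x_t-x_i\|\prec\rho_t$, and hence $\ell_t\prec\rho_t+\sqrt{a_t}$. By (7.3) and (C), $y_t\prec t^{-\gamma}$ for some $\gamma>0$.

It follows that the projection is inactive at late times. Also $S_t=S+o(1)$, so when $\alpha=1$ we may now take $c=3/4$ in (7.3).

Suppose $y_t\prec t^{-\gamma}$ with $0<\gamma\le\alpha/2$. Then $F_t\prec t^{-\gamma}$, and Lemma 7.1 gives $u_{t+1}-u_t\prec a_tt^{-\gamma}$. By (7.2), $\ell_t\prec\rho_tt^{-\gamma}$. Thus (7.3) improves $\gamma$ to $\min\{\gamma+\alpha-\beta,\alpha/2\}$. Finitely many repetitions prove the lemma. ∎

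**Lemma 7.3.** *Let $\alpha<1$ and $\beta\ge\alpha$. There is $c_0>0$, depending only on $S$, $d$ and the schedule, with the following property. Put $\delta=c_0/\Lambda\in(0,\infty]$. Then $y_t\prec\sqrt{a_t}$ on the event*
$$\mathcal G_T=\{\|y_t\|\le\delta\text{ for all }T^\varepsilon\le t\le T\}.$$

*Proof.* Let $Y=\max_{t\le T+1}\|y_t\|/\sqrt{a_t}$. On $\mathcal G_T$ we have $\Lambda\|y_i\|^2\le c_0Y\sqrt{a_i}$ for $L\le i\le T$. By (2.2), the indices $i<L$ have total weight at most $L/(t-1)$. Hence (2.5) and (7.1) give, for late $t$,
$$\|u_{t+1}\|_t\le\big\|u_t-\tfrac12a_tD_tS(u_t+\bar u_t)+a_tr_t\big\|_t,\qquad\|r_t\|\le B\sqrt{a_t},\tag{7.4}$$
where $B=Cc_0Y+L^C$. Here and below, the constants multiplying $Y$ or $B$ depend only on $S$, $d$ and the schedule.

Write $\langle u,v\rangle_S=u^TSv$, and consider the energy
$$V_t=\|u_t\|_t^2+\tfrac12\rho_t\|\bar u_t\|_S^2.$$
Up to errors $o(a_t)(\|u_t\|^2+\|\bar u_t\|^2)$, its first term increases by at most
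$$-a_t\langle u_t,u_t+\bar u_t\rangle_S+Ca_t\|u_t\|\|r_t\|+Ca_t^2\|r_t\|^2.$$
Using $\zeta_t\to0$ and $\rho_{t+1}\le\rho_t+a_t$, its second term increases, up to the same errors, by at most
$$a_t\langle\bar u_t,u_t-\bar u_t\rangle_S+\tfrac12a_t\|\bar u_t\|_S^2.$$
The mixed terms cancel. Young's inequality therefore gives
$$V_{t+1}\le V_t-\tfrac12a_t\|u_t\|_S^2-\big(\tfrac12-o(1)\big)a_t\|\bar u_t\|_S^2+CB^2a_t^2\le(1-\lambda_t)V_t+CB^2a_t^2,$$
where $\lambda_t=\min\{ca_t,\frac{1+\alpha}2\zeta_t\}$.

This $\lambda_t$ has the order of $\zeta_t$, and $t\lambda_t\ge\frac{1+\alpha}2>2\alpha-\beta$ for late $t$. By (C), $V_t\le(CB^2+L^C)a_t\rho_t$, so
$$\|\bar u_t\|\le(CB+L^C)\sqrt{a_t}.$$
Insert this into (7.4). The matrix $I-\frac12a_tD_tS$ contracts by a factor $1-ca_t$, so (C) gives the same bound for $u_t$. We obtain $Y\le C_0c_0Y+L^C$, with $C_0$ independent of $c_0$. Take $c_0=1/(2C_0)$. ∎

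Define the martingale
$$M_T=\sum_{t\le T}(\eta_t+\chi_t),\qquad\eta_t=2b(z^*,\mathcal E_t),\qquad\chi_t=b(\bar{\mathcal E}_t,\mathcal E_t).$$

**Lemma 7.4.** *Exclude the case $\alpha=\beta=1$. Put $\theta=\max\{\alpha/2,1-\alpha\}$ if $\alpha<1$, and $\theta=\beta/2$ if $\alpha=1$, so that $\theta<\frac12$. On any event on which $y_t\prec\sqrt{a_t}$,*
$$T(x_T^{\rm out}-x^*)=-S^{-1}M_T+O_\prec(T^\theta).$$

*Proof.* The projection is inactive at late times. Put $s_t=Sy_t+\eta_t$ and $p_t=b(\bar{\mathcal E}_t,z_t-z^*)$. By (2.4) and (2.5),
$$g_t=\tfrac12(s_t+\bar s_t)+\chi_t+r_t,\qquad r_t=p_t+b(\bar z_t-z^*,\mathcal E_t)+O_\prec(a_t).\tag{7.5}$$

*Step 1: $\sum_{j\le t}r_j\prec t^{1-\alpha}$.* The last term of $r_t$ is summed directly, and the middle one by (M). We have $p_t\prec\sqrt{a_t\zeta_t}$, which suffices if $\beta\ge\alpha$. If $\beta<\alpha$, write
$$p_{t+1}=(1-\zeta_t)p_t+\zeta_tb(\mathcal E_t,z_t-z^*)+b(\bar{\mathcal E}_{t+1},z_{t+1}-z_t).$$
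Here $\bar{\mathcal E}_{t+1}=\bar{\mathcal E}_t+O_\prec(\zeta_t)$. By (2.4) and Taylor's formula,
$$z_{t+1}-z_t=-a_t\,\partial z(x_t)D_tb(\bar Z_t,\mathcal E_t)+O_\prec(a_t\sqrt{\zeta_t}).$$
Consequently,
$$p_t=(p_t-p_{t+1})/\zeta_t+H_t\mathcal E_t+O_\prec(a_t),$$
with $\mathcal F_{t-1}$-measurable $H_t\prec\sqrt{a_t}+a_t/\sqrt{\zeta_t}\prec\sqrt{a_t}$. The first term sums by parts to $O_\prec(1)$, because $p_t/\zeta_t\prec1$ and $\zeta_{t+1}/\zeta_t=1+O(1/t)$. Apply (M) to the second.

*Step 2: if $\alpha<1$, then $\sum_{j\le t}g_j\prec t^{\alpha/2}$.* Sum $g_j=a_j^{-1}D_j^{-1}(y_j-y_{j+1})$ by parts. The increments of $a_j^{-1}D_j^{-1}$ are $O_\prec(1/(ja_j))$, and $y_j/a_j\prec j^{\alpha/2}$.

*Step 3: $\bar s_t\prec\zeta_tt^\theta$.* If $\beta<\alpha$, this follows from $\bar s_t\prec\sqrt{\zeta_t}$. Otherwise put $P_t=\frac12\sum_{j<t}(s_j+\bar s_j)$. By (M), $\sum_{j<t}\chi_j\prec t^{(1-\beta)/2}$. Together with (7.5) and Steps 1 and 2, this gives $P_t\prec t^\theta$.

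The averaging recursion can be written as
$$\bar s_{t+1}=(1-2\zeta_t)\bar s_t+2\zeta_t(P_{t+1}-P_t).$$
Hence $v_t=\bar s_t-2\zeta_tP_t$ satisfies
$$v_{t+1}=(1-2\zeta_t)v_t-4\zeta_t^2P_t+2(\zeta_t-\zeta_{t+1})P_{t+1}=(1-2\zeta_t)v_t+O_\prec(\zeta_t^2t^\theta).$$
Since $2t\zeta_t\ge2$, (C) proves the claim.

*Step 4: conclusion.* We have $s_t-\bar s_t=(\bar s_{t+1}-\bar s_t)/\zeta_t$. By Step 3, this sums by parts to $O_\prec(T^\theta)$. Summing (7.5) now yields
$$\sum_{t\le T}g_t=S\sum_{t\le T}y_t+M_T+O_\prec(T^\theta).$$
If $\alpha<1$, apply Step 2. If $\alpha=1$, sum the identity $ty_{t+1}-(t-1)y_t=y_t-S^{-1}g_t$ over late indices. ∎

We use the martingale central limit theorem in the following form [17, Corollary 3.1]. Suppose martingale differences have bounded fourth moments, and their averaged conditional covariances converge in probability to a constant matrix. Then their normalized sums converge stably to the centered Gaussian law with that covariance. In particular, the limit is unchanged by conditioning on an event of positive probability.

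**Theorem 7.5.** *Under Assumptions 1–4, suppose that either*

1. *$\beta<\alpha$; or*
2. *$\beta\ge\alpha$, $\alpha<1$, and $X$ lies within distance $\delta$ of $x^*$, with $\delta$ from Lemma 7.3. The condition on $X$ is automatic for affine $Q$.*

*Then $x_t\to x^*$ almost surely, (3.1) holds, and $\sqrt T(x_T^{\rm out}-x^*)\Rightarrow\mathcal N(0,\Sigma^2_\zeta)$.*

*Proof.* Lemma 7.2 or 7.3 gives $y_t\prec\sqrt{a_t}$. Taking $\varepsilon$ small and applying the Borel-Cantelli lemma proves almost sure convergence.

For small $\varepsilon$, the remainder in Lemma 7.4 is at most $T^{\theta'}$ for some $\theta'<\frac12$, outside an event of probability $O(T^{-j})$ for every $j$. Its $L^4$ norm is $O(T)$, because $X$ is bounded. It is therefore $o(\sqrt T)$ in $L^2$.

The increment of $M_t$ is $b(2z^*+\bar{\mathcal E}_t,\mathcal E_t)$. Its conditional covariance is a quadratic polynomial in $\bar{\mathcal E}_t$, with coefficients linear in $\Gamma(x_t)$. These coefficients converge boundedly. We claim that, in $L^1$,
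$$\frac1T\sum_{t\le T}\bar{\mathcal E}_t\to0,\qquad\frac1T\sum_{t\le T}\bar{\mathcal E}_t^{\otimes2}\to\frac\zeta{2-\zeta}\Gamma(x^*).$$
For $\zeta=0$, this follows from (2.2). For $\zeta>0$, sum the recursion for $\bar{\mathcal E}_t$ and the recursion
$$\bar{\mathcal E}_{t+1}^{\otimes2}=(1-\zeta_t)^2\bar{\mathcal E}_t^{\otimes2}+\zeta_t^2\Gamma(x_t)+\Delta_t,$$
where $\Delta_t$ are martingale differences bounded in $L^2$.

The averaged conditional covariances thus converge in $L^1$ to $\Sigma_A^2+\frac\zeta{2-\zeta}\cdot\frac12\Sigma_B^2$. This proves (3.1) and the limit law. ∎

**Theorem 7.6.** *Under Assumptions 1–4, let $\alpha<1$, $\beta\ge\alpha$ and $\mathcal C=\{x_t\to x^*\}$. For small $\varepsilon$, $P[\mathcal G_T\setminus\mathcal C]=O(T^{-j})$ for every $j$. If $P[\mathcal C]>0$, then, conditionally on $\mathcal C$,*
$$\sqrt T(x_T^{\rm out}-x^*)\Rightarrow\mathcal N(0,S^{-1}\Sigma_A^2S^{-1}).$$

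*Proof.* Take $\varepsilon$ small and $T$ large. Outside the exceptional event of Lemma 7.3, $\mathcal G_T$ implies $\|y_{T+1}\|\le(T+1)^{-1/8}\le\delta$, and hence $\mathcal G_{T+1}$. Induction and a union bound prove the first claim.

On $\mathcal C$, all but finitely many $\mathcal G_T$ occur. By Borel-Cantelli, almost surely on $\mathcal C$, the remainder in Lemma 7.4 is $o(\sqrt T)$ and eventually $\|y_t\|\le t^{-1/8}$. Also $\sum_{t\le T}\chi_t=o(\sqrt T)$ in $L^2$.

Whenever $\|y_t\|>t^{-1/8}$, replace $\eta_t$ by an independent copy generated at $x^*$. On $\mathcal C$, this changes finitely many terms. The new martingale differences have conditional covariances tending to $\Sigma_A^2$ everywhere, so the stable limit theorem applies. ∎

### 7.2. Prescribed dynamics with a prescribed objective

Let $\mathcal M\subset\mathbb R^n$ be a compact smooth submanifold without boundary, and let $V$ be a smooth tangent vector field with no zeros. Call $(\mathcal M,V)$ *admissible* if there is a smooth map $A(p,p')$, defined for $p\ne p'$ in $\mathcal M$, such that
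$$A(p,p')\perp T_p\mathcal M,\qquad A(p,p')+A(p',p)=V(p)+V(p').\tag{7.6}$$
Appendix A shows that rotation of a circle is admissible for every $n\ge2$. It also shows that every such vector field on a closed manifold has an admissible embedding.

For $\xi$ near $\mathcal M$, let $p(\xi)$ be the nearest point of $\mathcal M$, and put
$$\nu(\xi)=\xi-p(\xi),\qquad\mathcal N_r=\{\xi:\operatorname{dist}(\xi,\mathcal M)\le r\},\qquad W(\xi)=V(p(\xi))-\nu(\xi)/r.$$
The field $W$ follows the flow and attracts towards $\mathcal M$. On $\mathcal N_r$ it is bounded independently of $r$.

Lemmas 7.7 and 7.8 construct a residual of constant norm whose kernel is approximately $-W(\xi)-W(\xi')$ away from the diagonal. Lemma 7.9 shows that this kernel traps the hybrid. Theorems 7.10 and 7.11 insert the trap into a given problem.

**Lemma 7.7.** *Let $K\in C_c^\infty(\mathbb R^n\times\mathbb R^n)$ be symmetric and zero on the diagonal. On any compact set, $\frac12(\nabla_\xi+\nabla_{\xi'})K$ is a uniform limit of kernels $k_\Phi$, where each $\Phi$ is a smooth, finite-dimensional map of constant norm.*

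*Proof.* Periodize $K$ on a large cube, and approximate it in $C^1$ by a symmetric trigonometric polynomial $K_1$. Put
$$K_2(\xi,\xi')=K_1(\xi,\xi')-\tfrac12K_1(\xi,\xi)-\tfrac12K_1(\xi',\xi').$$
This is still $C^1$-close to $K$, and it vanishes on the diagonal.

Let $e(\xi)$ list $\cos\langle\omega,\xi\rangle$ and $\sin\langle\omega,\xi\rangle$ over a sufficiently large finite set of frequencies. Then $K_2=e(\xi)^TPe(\xi')$ for a symmetric matrix $P$. For $\lambda>\|P\|$, set $\Phi=(P+\lambda I)^{1/2}e$. We have
$$\langle\Phi(\xi),\Phi(\xi')\rangle=K_2(\xi,\xi')+\lambda\sum_\omega\cos\langle\omega,\xi-\xi'\rangle.$$
Thus $\|\Phi\|$ is constant, and the last sum contributes nothing to (2.3). ∎

**Lemma 7.8.** *Let $(\mathcal M,V)$ be admissible and $\epsilon>0$. For all small $r$, there is a smooth map $\Phi$ of constant norm such that*
$$\|k_\Phi(\xi,\xi')+W(\xi)+W(\xi')\|\le\epsilon+C\,\mathbf 1\{\|\xi-\xi'\|\le\epsilon\}\quad\text{on }\mathcal N_r\times\mathcal N_r,\tag{7.7}$$
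*where $C$ depends only on $V$. Moreover, $k_\Phi(\xi,\xi')=0$ if $\xi'\notin\mathcal N_{3r}$ and either $\xi\in\mathcal N_r$ or $\xi\notin\mathcal N_{3r}$.*

*Proof.* Take a smooth even function $\varphi:\mathbb R^n\to[0,1]$ that is zero on the ball of radius $\epsilon/2$ and one outside the ball of radius $\epsilon$. With primes denoting evaluation at $\xi'$, define
$$K=\varphi(\xi-\xi')\Big(\frac{\|\nu\|^2+\|\nu'\|^2}r-2\langle A(p,p'),\nu\rangle-2\langle A(p',p),\nu'\rangle\Big)$$
on $\mathcal N_{2r}\times\mathcal N_{2r}$. For small $r$, $\|p-p'\|\ge\epsilon/4$ wherever $\varphi\ne0$. Hence $K$ is smooth, symmetric and zero on the diagonal.

We have $\nabla\|\nu\|^2=2\nu$, and $\partial\nu$ is within $O(r)$ of the normal projector. The operator $\nabla_\xi+\nabla_{\xi'}$ annihilates $\varphi(\xi-\xi')$. By (7.6),
$$\tfrac12(\nabla_\xi+\nabla_{\xi'})K=-\varphi(\xi-\xi')\big(W(\xi)+W(\xi')\big)+O_\epsilon(r).$$
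Cut $K$ off symmetrically outside a neighborhood of $\mathcal N_r\times\mathcal N_r$, and apply Lemma 7.7. This gives (7.7).

Finally, replace $\Phi$ by $(\Phi\cos\vartheta,\|\Phi\|\sin\vartheta)$, where the smooth function $\vartheta$ equals $0$ on $\mathcal N_{2r}$ and $\pi/2$ outside $\mathcal N_{3r}$. Outside $\mathcal N_{3r}$, the new map is a constant vector orthogonal to its values and derivatives on $\mathcal N_r$. This proves the last assertion. ∎

**Lemma 7.9.** *Fix $(\mathcal M,V)$ and $C_1>0$. Let $\epsilon$ be sufficiently small and $0<r\le\epsilon$. Suppose the weights $q_t$ are nondecreasing, $h_t$ is nonincreasing, and*
$$\zeta_t\le\epsilon h_t,\qquad h_t\le\epsilon r\qquad(t\ge t_0).\tag{7.8}$$
*Let $\xi_{t_0}\in\mathcal N_{r/2}$. Suppose that, whenever $\xi_{t_0},\dots,\xi_t\in\mathcal N_r$,*
$$\xi_{t+1}=\xi_t+h_t\big(W(\xi_t)+\bar W_t+e_t\big)+N_{t+1}-N_t,\tag{7.9}$$
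*where $N_{t_0}=0$, $\|N_{t+1}\|\le\epsilon r$, $\|e_t\|\le C_1(\epsilon+\mu_t)$, and*
$$\bar W_t=\sum_{t_0\le i<t}w_{t,i}W(\xi_i),\qquad\mu_t=\sum_{t_0\le i<t}w_{t,i}\mathbf 1\{\|\xi_i-\xi_t\|\le\epsilon\}.$$
*Then $\xi_t\in\mathcal N_r$ for all $t\ge t_0$. The points $p_t=p(\xi_t)$ satisfy*
$$\Big\|p_t-p_s-\sum_{j=s}^{t-1}h_jV(p_j)\Big\|\le C\sqrt\epsilon\Big(1+\sum_{j=s}^{t-1}h_j\Big)\qquad(t\ge s\ge t_0),\tag{7.10}$$
*where $C$ depends only on $(\mathcal M,V)$ and $C_1$.*

*Proof.* We first record a summation rule. Suppose $\omega_i\ge0$, $\sum_i\omega_i\le1$, and $\omega_i/h_i$ is nondecreasing and at most $\epsilon$ for $t_0\le i<t$. Then
$$\Big\|\sum_{i=l}^{t-1}h_i\phi_i\Big\|\le B_1+B_2\sum_{i=l}^{t-1}h_i\ \text{ for all }l\ge t_0\quad\Longrightarrow\quad\Big\|\sum_i\omega_i\phi_i\Big\|\le B_1\epsilon+B_2.\tag{7.11}$$
Indeed, write $\omega_i/h_i=\sum_{l\le i}\pi_l$ with $\pi_l\ge0$, and interchange the sums.

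We prove by induction that $\|\bar W_t+e_t\|\le\sqrt\epsilon$. Assume this for all earlier indices, and put $\tilde\xi_j=\xi_j-N_j$.

*Confinement.* The Lipschitz constant of $W$ is $O(1/r)$. Hence, for $j<t$ and as long as the sequence remains in $\mathcal N_r$,
$$\tilde\xi_{j+1}=\tilde\xi_j+h_j\big(W(\tilde\xi_j)+O(\sqrt\epsilon)\big).$$
Since $\langle\nu,W\rangle=-\|\nu\|^2/r$ and $h_j\le\epsilon r$,
$$\|\nu(\tilde\xi_{j+1})\|^2\le(1-2h_j/r)\|\nu(\tilde\xi_j)\|^2+Ch_jr\sqrt\epsilon.$$
For small $\epsilon$, this preserves the bound $\|\nu(\tilde\xi_j)\|\le r/2$. Thus $\xi_j\in\mathcal N_r$ for all $j\le t$.

*Motion along $\mathcal M$.* The derivative of $p$ at $\xi$ annihilates $\nu(\xi)$, and it is within $O(r)$ of the identity on $T_{p(\xi)}\mathcal M$. So $\tilde p_j=p(\tilde\xi_j)$ satisfies
$$\tilde p_{j+1}=\tilde p_j+h_j\big(V(\tilde p_j)+O(\sqrt\epsilon)\big)\qquad(j<t).\tag{7.12}$$

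*Spreading of the memory.* As $V$ is smooth and has no zeros, there is a constant $s_0>0$ with the following property. On any index interval with $\sum h_j\le2s_0$, the coordinate of $\tilde p_j$ along the initial direction of $V$ increases by at least $ch_j$ per step. The indices of that interval at which $\tilde p_j$ lies in a given ball of radius $3\epsilon$ therefore have $\sum h_j\le C\epsilon$.

If $\|\xi_i-\xi_t\|\le\epsilon$, then $\|\tilde p_i-\xi_t\|\le3\epsilon$. Splitting $[l,t)$ into such intervals shows that the indicators in $\mu_t$ satisfy the hypothesis of (7.11), with $B_1,B_2\le C\epsilon$. The ratios $w_{t,i}/h_i$ are nondecreasing and at most $\zeta_{t-1}/h_{t-1}\le\epsilon$. Hence $\mu_t\le C\epsilon$. The same argument applies at earlier times, so $\|e_j\|\le C\epsilon$ for all $j\le t$.

*The averaged field.* Let $v_j=(\tilde\xi_{j+1}-\tilde\xi_j)/h_j$. By (7.9),
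$$\bar W_{j+1}=(1-\zeta_j)\bar W_j+\zeta_jW(\xi_j)=(1-2\zeta_j)\bar W_j+\zeta_j(v_j-e_j).$$
Therefore
$$\bar W_t=\sum_{j=t_0}^{t-1}\omega_j(v_j-e_j),\qquad \omega_j=\zeta_j\prod_{j<l<t}(1-2\zeta_l).$$
These weights sum to at most $\frac12$, and $\omega_{j+1}/\omega_j\ge q_{j+1}/q_j\ge1$. The sums of $h_jv_j$ telescope and are bounded by a constant. Thus (7.11) gives $\|\bar W_t\|\le C\epsilon$.

We have shown that $\|\bar W_t+e_t\|\le C\epsilon\le\sqrt\epsilon$, with $C$ independent of $t$. This closes the induction. Summing (7.12) and using $\|p_j-\tilde p_j\|\le C\epsilon r$ proves (7.10). ∎

**Theorem 7.10.** *Let Assumption 3 hold with $\beta\ge\alpha$, and let $D_t=D$ be a constant positive definite matrix. Let $Q^0\in C^\infty$ satisfy Assumption 1, with objective $f$. Fix $x_1\in X$ such that the projection of $x_1-a_2D\nabla f(x_1)$ is not $x^*$. Fix an open ball $U\subset X$, an admissible pair $(\mathcal M,V)$ in $\mathbb R^n$, and $\epsilon_0>0$.*

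*There are a smooth, finite-dimensional residual $Q$, an invertible affine map $\phi$, and constants $t_0,\lambda,C>0$ such that*
$$\|Q\|=\|Q^0\|\ \text{ everywhere},\qquad Q=(Q^0,0)\ \text{ near }x^*,$$
*and the following holds. For every unbiased oracle for $Q$ with $E[\|\mathcal E_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$, with probability at least $1-C\sigma^2$:*

1. *$x_t\in U$ and $\operatorname{dist}(\phi(x_t),\mathcal M)\le\epsilon_0$ for all $t\ge t_0$;*
2. *the points $p_t=p(\phi(x_t))$ satisfy (7.10) with $h_t=\lambda a_t$, and with $\epsilon_0$ in place of $C\sqrt\epsilon$.*

*In particular, these conclusions are certain for the exact oracle.*

*Proof.* The substitution $x=D^{1/2}x'$ reduces the problem to $D=I$. With an exact oracle, $g_2=\nabla f(x_1)$, so $x_3$ is the projected point in the statement. We have $x_1\ne x^*$, and strong convexity then gives $x_3\ne x_1$. Also $Q^0\ne0$ on $X\setminus\{x^*\}$.

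Choose $x_0\in U\setminus\{x_1,x_3,x^*\}$. Let $\psi$ be a smooth cutoff, compactly supported in $\{Q^0\ne0\}\setminus\{x^*\}$, that equals one on a neighborhood $\mathcal O$ of $\{x_0,x_1,x_3\}$. Choose $\epsilon$ small, and take $r\le\epsilon$ and $\Phi$ from Lemma 7.8.

*Preserving the objective.* For any smooth $\Psi$ with small constant squared norm $\kappa$, set
$$Q=(Q^1,\psi\Psi),\qquad Q^1=\big(1-\kappa\psi^2/\|Q^0\|^2\big)^{1/2}Q^0,\tag{7.13}$$
where $Q^1=Q^0$ outside the support of $\psi$. Then $\|Q\|=\|Q^0\|$, and $Q=(Q^0,0)$ near $x^*$. On $\mathcal O\times\mathcal O$, we have $k_Q=k_{Q^1}+k_\Psi$. The kernel $k_{Q^1}$ is bounded on $X\times X$, uniformly for small $\kappa$.

For a small scale $\tau>0$, put
$$\xi=\phi(x)=(x-x_0)/\tau,\qquad h_t=\tau^{-3/2}a_t,\qquad\kappa=\tau^{1/2}(\|\Phi\|^2+1).$$
We will take
$$\Psi(x)=\Big(\tau^{1/4}\Phi(\xi),\ \Theta_1(x),\ \Theta_2(x),\ \big(\tau^{1/2}-\|\Theta_1(x)\|^2-\|\Theta_2(x)\|^2\big)^{1/2}\Big),$$
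with small maps $\Theta_1,\Theta_2:\mathbb R^n\to\mathbb R^n$ constructed below. The first block has kernel $\tau^{-1/2}k_\Phi(\xi,\xi')$. An unprojected step reads
$$\xi_{t+1}=\xi_t-h_t\tau^{1/2}g_t.$$

Choose $\tau$ so small that $\tau^{1/2}\|k_{Q^1}\|\le\epsilon$ and $\zeta_t\le\epsilon h_t$ for all $t$. The latter is possible because $\beta\ge\alpha$. Require also that $\phi^{-1}(\mathcal N_{3r})$ lie in $U\cap\mathcal O$ and avoid $x_1,x_3$. Then choose $t_0\ge4$ so that (7.8) holds.

*Steering into the trap.* Choose distinct points $x_4,\dots,x_{t_0-1}$ in $U\cap\mathcal O$, different from $x_1,x_3$ and outside $\phi^{-1}(\mathcal N_{3r})$. Choose $x_{t_0}\in\phi^{-1}(\mathcal M)$. For a small $\theta>0$ and vectors $v_t$, prescribe the following.

- At $x_1$, the map $\Theta_1$ has value $0$ and derivative $I/\theta$. At $x_t$, for $3\le t<t_0$, it has value $2\theta v_t$ and derivative $0$. It vanishes near $\phi^{-1}(\mathcal N_r)$.
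- At every $x_t$ with $t<t_0$, the map $\Theta_2$ has value $0$ and derivative $I/\theta$. Near $\phi^{-1}(\mathcal N_r)$, it equals $-2\theta\tau^{-1/2}W(\xi)$.

For fixed $v_t$, both maps can have supremum norm $O(\theta)$: cut off each term $(x-x_t)/\theta$ at radius $\theta^2$, and use fixed cutoffs for the others. In particular, $\Psi$ is smooth for small $\theta$.

The last block of $\Psi$ has zero gradient at every $x_t$ with $t<t_0$. Between these points, the only nonzero values of $k_\Psi$ are therefore $k_\Psi(x_t,x_1)=k_\Psi(x_1,x_t)=v_t$ for $t\ge3$. Along the planned path, the exact oracle gives
$$g_t=(w_{t,1}+w_{t,2})v_t+\sum_{i<t}w_{t,i}k_{Q^1}(x_t,x_i)\qquad(3\le t<t_0).$$
Choose $v_t$ so that $x_t-a_tg_t=x_{t+1}$. This choice does not depend on $\theta$. The noiseless method now follows the planned path.

*Remaining in the trap.* For $\xi,\xi'\in\mathcal N_r$ and $i<t_0$, our construction gives
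$$\tau^{1/2}k_\Psi(x,x_i)=-W(\xi)+O(\theta^2),\qquad\tau^{1/2}k_\Psi(x,x')=k_\Phi(\xi,\xi')+O(\theta^2).\tag{7.14}$$
Fix $\theta$ so that both errors are at most $\epsilon$. By (7.7), while the iterates remain in the tube,
$$-\tau^{1/2}F_t=W(\xi_t)+\bar W_t+e_t,\qquad\|e_t\|\le C_1(\epsilon+\mu_t),$$
where $C_1$ depends only on $V$. Each step has length $O(\epsilon r)$ in the variable $\xi$, so the projection is inactive. Lemma 7.9 proves both conclusions in the noiseless case, provided $\epsilon$ was chosen small enough.

*Adding noise.* For a small constant $\delta'>0$, consider the event
$$\max_{t<t_0}\|\mathcal E_t\|\le\delta',\qquad\sup_t\|\bar{\mathcal E}_t\|\le\delta',\qquad\sup_t\Big\|\sum_{j=t_0}^{t-1}a_jb(\bar Z_j,\mathcal E_j)\Big\|\le\delta'.$$
By continuity, the first condition keeps the initial iterates close enough to the planned path that $\xi_{t_0}\in\mathcal N_{r/2}$ and (7.14) holds with errors at most $2\epsilon$. In (2.4), the second condition lets us absorb $b(\bar{\mathcal E}_t,z_t)$ into $e_t$. The third supplies the term $N_t$ of (7.9). Lemma 7.9 therefore applies on this event.

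We may assume $\sigma\le1$. Both $\sum a_t^2$ and $\sum\zeta_t^2$ are finite. The first condition fails with probability at most $C\sigma^2$ by Markov's inequality, and the third by Doob's inequality. For the second, apply the maximal inequality to the nonnegative supermartingale
$$\|\bar{\mathcal E}_t\|^2+\sigma^2\sum_{j\ge t}\zeta_j^2.\qquad\blacksquare$$

Taking $\mathcal M$ to be a circle and $x^*\notin\overline U$, and comparing with Theorem 7.5, proves the threshold stated in the introduction.

**Theorem 7.11.** *Let $n\ge2$, and let Assumption 3 hold with $\beta>\alpha$ and $\liminf t\zeta_t>1$. Let $Q^0\in C^\infty$ satisfy Assumption 1, and let $U\subset X$ be an open ball. There is a smooth residual $Q$ with $\|Q\|=\|Q^0\|$ such that the following holds. Under i.i.d. centered, nondegenerate Gaussian noise and from any starting point, the iterates of aSGN eventually remain in $U$ with positive probability.*

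*Proof.* Take the circle, and choose $\epsilon,r,\Phi$ as before. Let $\Theta$ equal $-2\theta W$ near $\mathcal N_r$, extended by a fixed cutoff. Put
$$\Upsilon(\xi)=\omega^{-1}(\sin\omega\xi^{(j)},\cos\omega\xi^{(j)})_{j\le n},\qquad\Psi_0=\big(\Phi,\ \Theta,\ (1-\|\Theta\|^2)^{1/2},\ \lambda\Upsilon\big),$$
where $\xi^{(j)}$ are the coordinates of $\xi$. The map $\Psi_0$ has constant norm, and $k_\Upsilon=0$ by (2.3).

Choose the constants in the following order.

- Take $\theta$ so small that the two middle blocks have kernels at most $\epsilon$ on $\mathcal N_r\times\mathcal N_r$.
- Take $\omega$ so small that, on $\mathcal N_r$, $\partial\Upsilon$ is within $\epsilon$ of the isometry $\partial\Upsilon(0)$.
- Take $\lambda$ so large that $\epsilon\lambda$ exceeds $1/\theta$ and the Jacobian norms of the other blocks on $\mathcal N_r$.

Pick $x_0\in U\setminus\{x^*\}$. Use (7.13) with $\psi=1$ near $x_0$, $\Psi(x)=\tau^{1/4}\Psi_0((x-x_0)/\tau)$, and $\tau$ small. The aSGN recursion is invariant under affine changes of variable and rescaling of the residual. We may therefore work with $\tau^{-1/4}Q$ in the variable $\xi$. Its first block has kernel $O(\tau^{1/2})$ and Jacobian $O(\tau^{3/4})$, both negligible.

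Let $Z^\circ=(Q^\circ,J^\circ)$ have the value and derivative of $\lambda\Upsilon$ at zero in the last block, $(0,I/\theta)$ in the $\Theta$ block, and zeros elsewhere. Then
$$b(Z^\circ,Z^\circ)=0,\qquad b(Z^\circ,z(\xi))=-W(\xi)\quad(\xi\in\mathcal N_r).$$

Consider samples at times $t<t_0$ that equal $Z^\circ$, except for a residual $v_t$ in the $\Theta$ block. For $t\ge2$ they give
$$B_t=J^{\circ T}J^\circ,\qquad g_t=(v_t+\bar v_t)/(2\theta).$$
Set $v_1=0$, choose $v_2$ so that $\xi_3\in\mathcal M$, and take $v_t=-\bar v_t$ afterwards. The iterate then stays still, while $\bar v_{t+1}=(1-2\zeta_t)\bar v_t\to0$. Thus $\bar Z_{t_0}$ is arbitrarily close to $Z^\circ$ for large $t_0$. Every neighborhood of this finite sample sequence has positive probability. Condition on a sufficiently small one.

Put $h_t=a_t/\lambda^2$. Since $\beta>\alpha$, (7.8) holds for large $t_0$. Let $D_t'=B_t^{-1}$ when this matrix exists and has norm at most $2/\lambda^2$, and $D'_t=0$ otherwise. As $t_0\to\infty$, the suprema over $t\ge t_0$ of the norms of
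$$\sum_{t_0\le i<t}w_{t,i}\mathcal E_i,\qquad\sum_{t_0\le i<t}a_iD_i'b(\bar Z_i,\mathcal E_i),\qquad R_t/t^2$$
tend to zero in conditional probability. For the first two, use the maximal inequalities from the preceding proof. For the third, use Markov's inequality and
$$\|R_t\|/t^2\le C/t_0+\sum_{i\ge t_0}\|\hat J_i\|^2/i^2.$$
Work on an event of positive probability where all three are sufficiently small.

While the iterates remain in the tube, every $\bar J_s$ with $s\ge2$ is within $O(\epsilon\lambda)$ of $\lambda\,\partial\Upsilon(0)$, padded with zeros. By (5.1), $G_t/n_t$ is a convex combination of these matrices. Since $n_t$ has order $t$, it follows that
$$B_t=\lambda^2(I+O(\epsilon)),\qquad D_t'=B_t^{-1}.$$
The old samples contribute to $\bar Z_t$ only through a multiple of $\bar Z_{t_0}$. The identity for $Z^\circ$ and (7.7) therefore give (7.9), with the factor $I+O(\epsilon)$ absorbed into $e_t$. Lemma 7.9 completes the proof. ∎

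## 8. Conclusion

Under Assumptions 1–4, and in dimension at least two, the hybrid converges on every problem exactly when $a_t/\zeta_t\to0$. If also $\zeta_t\to0$, it attains the covariance of increasing precision with one sample per iteration. With longer memory, the averaged method keeps this covariance when its iterates converge to the minimizer, but strong convexity of the objective no longer guarantees that they do. It remains open which natural classes of nonlinear residuals make long memory globally safe.

## Appendix A. Admissible flows

**The circle.** On the unit circle of a coordinate plane, let $V(p)=p^\perp$, the rotation of $p$ by a right angle. Since $p+p'$ is orthogonal to $p-p'$,
$$V(p)+V(p')=\lambda(p,p')(p-p'),\qquad\lambda(p,p')=\frac{\langle(p+p')^\perp,p-p'\rangle}{\|p-p'\|^2}.$$
The function $\lambda$ is antisymmetric and smooth for $p\ne p'$. Hence $A(p,p')=\lambda(p,p')p$ satisfies (7.6).

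**General manifolds.** Embed the manifold in some $\mathbb R^N$ by Whitney's theorem, and compose with $u\mapsto(u,uu^T)$. Embeddings with nonparallel tangent spaces, such as this one, are studied in [18].

A tangent vector at the image of $u$ has the form $(h,hu^T+uh^T)$. If it is also tangent at the image of $u'\ne u$, then
$$h(u-u')^T+(u-u')h^T=0,$$
which forces $h=0$. Distinct tangent spaces thus meet only at zero. Writing $P_p$ for the normal projector, $P_p+P_{p'}$ is therefore invertible, and
$$A(p,p')=P_p(P_p+P_{p'})^{-1}\big(V(p)+V(p')\big)$$
satisfies (7.6). This works in every dimension $n\ge N+N^2$.
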